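\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EFX}{\mathrm{EFX}^{+}_{0}}
\newcommand{\EFp}{\mathrm{EF1}^{+}}
\newcommand{\EFm}{\mathrm{EF1}_{-}}

\title{$\EFX$ Under Negative-Boolean Valuations:\\A Short Proof by Local Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fair division of indivisible items when each agent values every bundle at zero or one, and values the empty bundle at one. These \emph{negative-Boolean} valuations may be nonmonotone and may differ across agents. Shah and Verma proved that every such instance admits a complete allocation satisfying $\EFX$, a variant of envy-freeness up to any item, and that one can be found in polynomial time with value queries. Their proof combines maximum matchings, Hall's condition, and an induction on the agents. We give a shorter proof of the full theorem that uses none of these. One agent at a time moves items to a bundle she envies, and then either rotates bundles along a cycle or hands her turn to the envied agent. With $n$ agents, this process stops after at most $\binom n2$ rounds.
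\end{abstract}

\section{Introduction}

Indivisible items cannot always be divided without envy, so fair division often settles for envy that disappears when a single item is removed. The demanding form of this idea, \emph{envy-freeness up to any item} (EFX), can be unattainable for chores~\cite{CS24,HT26}. It is therefore useful to know which preferences guarantee it, and for what reason.

A basic case is that of agents who only distinguish acceptable workloads from unacceptable ones. Each agent $i$ has a valuation $v_i:2^M\to\{0,1\}$ on the subsets of the item set $M$. Having no work is acceptable, so $v_i(\varnothing)=1$, and nothing else is assumed. Subtracting one gives the \emph{negative-Boolean} valuations of B\'erczi et al.~\cite{B24}, and we use that name for both forms. The relevant variant of EFX is $\EFX$, under which an envious agent must stop envying once any one of her own items is removed.

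B\'erczi et al.\ proved that $\EFX$ allocations exist when such valuations are identical, and asked about the general case. Shah and Verma~\cite[Theorem~3]{SV26} answered the question, in what is the main technical result of their paper. We give a simpler proof of that result.

\subsection*{Our contributions}

\textbf{A short proof for $\EFX$} (Section~\ref{sec:efx}). We show that negative-Boolean valuations always admit a complete $\EFX$ allocation, computable in polynomial time in the value-oracle model (Theorem~\ref{thm:main}). The earlier proof cuts the items into blocks and computes a maximum matching of blocks to agents. If a block is left unmatched, it extracts a violator of Hall's condition through alternating paths, solves a smaller instance recursively, and checks that the two partial allocations fit together.

Our algorithm is a single loop on complete allocations. Its analysis consists of one invariant and one potential, and it invokes no outside result. The main observation is that the natural repair for a violation, moving items from the envious agent to the envied one, also works for nonidentical valuations if a rotation of bundles follows whenever one is available.

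\medskip\noindent
\textbf{One-sided EF1} (Section~\ref{sec:ef1}). Shah and Verma also classify the one-sided notions of envy-freeness up to one item (EF1) for Boolean valuations, according to how many agents value the empty bundle at zero. Theorem~\ref{thm:main} supplies one case of this classification, and we include brief proofs of the others. The proof of Theorem~\ref{thm:main} does not depend on that section.

\section{Related work}

\paragraph{Negative-Boolean valuations.}
The identical case is \cite[Theorem~9]{B24}, and the general question is \cite[Question~16]{B24}. Bhaskar et al.~\cite[Theorem~3]{BKPR25} obtained EF1 for nonidentical valuations. To our knowledge, the only earlier proof of $\EFX$ for nonidentical valuations is that of Shah and Verma~\cite{SV26}. It resembles Kuhn's lone-divider method~\cite{K67}, and its matching step is essentially the envy-free matching argument of Aigner-Horev and Segal-Halevi~\cite{AS22}. Citing that argument would shorten the text of the proof, but would leave its steps in place.

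\paragraph{Transfers and rotations.}
The individual moves of our algorithm are known. Transferring items to an envied agent is the repair that B\'erczi et al.\ use for identical valuations. The notion of a secure bundle, the way to trim a bundle until it is secure, and Lemma~\ref{lem:secure} come from Shah and Verma. Rotating bundles along a cycle goes back to Lipton et al.~\cite{LMMS04}, and Bhaskar, Sricharan, and Vaish~\cite{BSV21} adapted it to chores by letting agents point to their favorite bundles. Tao et al.~\cite{TWYZ23} combine rotations with sets of agents that have no outgoing arcs, for chores with binary marginal costs. Our contribution is the rule that combines transfers with rotations, together with its termination argument.

\section{Preliminaries}

There are agents $N=\{1,\dots,n\}$ and a set $M$ of $m$ items. Agent $i$ has a \emph{Boolean} valuation $v_i:2^M\to\{0,1\}$, which is \emph{negative-Boolean} if $v_i(\varnothing)=1$. In the \emph{value-oracle model}, reading one value $v_i(S)$ takes unit time. We write $S-e$ for $S\setminus\{e\}$.

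All allocations $A=(A_1,\dots,A_n)$ in this paper are \emph{complete}: the bundles are pairwise disjoint, possibly empty, and cover $M$. Agent $i$ \emph{envies} $j$ if $v_i(A_i)<v_i(A_j)$, that is, if $v_i(A_i)=0$ and $v_i(A_j)=1$.

\begin{definition}[$\EFX$~\cite{B24}]
For agents $i$ and $j$, the \emph{tested items} are those in
\[
\{e\in A_i: v_i(A_i-e)\ge v_i(A_i)\}\;\cup\;\{e\in A_j: v_i(A_j-e)<v_i(A_j)\}.
\]
An allocation is $\EFX$ if, whenever $i$ envies $j$, at least one item is tested and every tested item $e$ satisfies $v_i(A_i-e)\ge v_i(A_j-e)$.
\end{definition}

Call a bundle $S$ \emph{secure} for agent $i$ if $v_i(S)=1$, or if $v_i(S-e)=1$ for all $e\in S$. An agent is \emph{secure} if her own bundle is secure for her.

\begin{lemma}\label{lem:secure}
Under negative-Boolean valuations, an allocation in which every envious agent is secure is $\EFX$.
\end{lemma}

\begin{proof}
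Let $i$ envy $j$. Since $v_i(A_i)=0$, the bundle $A_i$ is nonempty and all of its items are tested. Each $e\in A_i$ has $v_i(A_i-e)=1$, because $i$ is secure. Each tested $e\in A_j$ has $v_i(A_j-e)=0$. The required inequality holds in both cases.
\end{proof}

\section{\texorpdfstring{$\EFX$}{EFX+0} for Negative-Boolean Valuations}
\label{sec:efx}

For the current allocation $A$, let $G$ be the directed graph on $N$ with an arc
\[
i\to k\qquad\text{whenever } i\ne k \text{ and } v_i(A_k)=1 .
\]
The graph changes with the allocation. An arc does not require envy: $i$ may also value her own bundle at one. Paths do not repeat vertices.

Algorithm~\ref{alg:main} keeps everyone secure except for one \emph{active} agent $d$. If $d$ is insecure and envies $j$, she secures herself by moving items to $j$, who may become insecure as a result. If $j$ can then reach $d$ in $G$, a rotation secures $j$ and gives the enlarged bundle to $d$. Otherwise $j$ becomes the active agent. A \emph{round} is one iteration of the main loop.

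\begin{algorithm}[ht]
\caption{\textsc{TransferRotate}}
\label{alg:main}
\DontPrintSemicolon
\KwIn{Negative-Boolean valuations $v_1,\dots,v_n$.}
\KwOut{A complete $\EFX$ allocation.}
$d\leftarrow 1$, \ $A\leftarrow(M,\varnothing,\dots,\varnothing)$\;
\While{$d$ is not secure and envies some agent $j$}{
  \emph{Transfer:} as long as some $e\in A_d$ has $v_d(A_d-e)=0$, move $e$ from $A_d$ to $A_j$\;
  \eIf{$G$ now has a path $j=i_0\to i_1\to\dots\to i_t=d$}{
    \emph{Rotate:} $(A_{i_0},\dots,A_{i_{t-1}},A_{i_t})\leftarrow(A_{i_1},\dots,A_{i_t},A_{i_0})$\;
  }{
    \emph{Pass:} $d\leftarrow j$\;
  }
}
\Return{$A$}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every instance with negative-Boolean valuations admits a complete $\EFX$ allocation. Algorithm~\ref{alg:main} finds one within $\binom n2$ rounds, and runs in polynomial time in the value-oracle model.
\end{theorem}

\begin{proof}
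Items only move between agents, so the allocation is always complete.

\medskip\noindent
\textbf{Invariant.} \emph{Between rounds, every agent other than the active one is secure.}

This holds initially, because $v_i(\varnothing)=1$. In a round, the transfer keeps $v_d(A_d)=0$ and stops exactly when $d$ is secure. At that moment only $j$ can be insecure. A pass makes $j$ the active agent. A rotation gives each of $j=i_0,\dots,i_{t-1}$ a bundle that she values at one, and affects nobody else except $d$, who stays active. Both steps therefore restore the invariant.

When the loop stops, the active agent is secure or envies nobody. By Lemma~\ref{lem:secure}, the output is $\EFX$.

\medskip\noindent
\textbf{Termination.} At the start of a round, let $R$ be the set of agents reachable from the active agent $d$ in $G$, including $d$, and let $\ell$ be the out-degree of $d$. We show that the round decreases the pair $(|R|,\ell)$ lexicographically.

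No arc leaves $R$, which means that
\begin{equation}\label{eq:closed}
v_i(A_k)=0\qquad\text{for all } i\in R \text{ and } k\notin R .
\end{equation}
This statement stays true, for the same set $R$, as long as the bundles held outside $R$ are untouched. The transfer does not touch them, since $d,j\in R$. Any path from $j$ after the transfer thus lies inside $R$, so a rotation does not touch them either. Hence \eqref{eq:closed} still holds at the end of the round. The agent who is then active lies in $R$, so her reachable set $R'$ satisfies $R'\subseteq R$.

\begin{itemize}
\item After a pass, $d\notin R'$, because $j$ has no path to $d$. Hence $|R'|<|R|$.
\item After a rotation, $d$ is still active and holds the enlarged bundle. The other agents together hold the same bundles as before the round, with one exception: the old $A_j$, worth one to $d$, has been replaced by the trimmed $A_d$, worth zero to $d$. Hence $\ell$ drops by one.
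\end{itemize}

Every round starts with $1\le\ell<|R|\le n$. There are $\binom n2$ such pairs, so there are at most $\binom n2$ rounds.

\medskip\noindent
\textbf{Running time.} In one round, the loop test and the transfer take $O(m^2+n)$ steps, and building and searching $G$ takes $O(n^2)$ steps, counting value queries. The total is $O(n^2(m^2+n^2))$.
\end{proof}

The following example shows what the rotation is for.

\begin{example}
Let $n=2$ and $M=\{a,b,c\}$. Agent $1$ values a bundle at one exactly when it avoids $a$, and agent $2$ exactly when it avoids $b$. The first transfer produces $(\{a\},\{b,c\})$. With passes alone, the agents would hand $c$ back and forth forever. The algorithm instead uses the arc $2\to1$ and rotates to the envy-free allocation $(\{b,c\},\{a\})$.
\end{example}

\section{One-Sided EF1}
\label{sec:ef1}

We now allow arbitrary Boolean valuations and put $Z=\{i:v_i(\varnothing)=0\}$. An allocation is $\EFp$ if, whenever $i$ envies $j$, some $e\in A_j$ has $v_i(A_i)\ge v_i(A_j-e)$. It is $\EFm$ if, whenever $i$ envies $j$, some $e\in A_i$ has $v_i(A_i-e)\ge v_i(A_j)$. It is \emph{Pareto optimal} (PO) if no other allocation raises some agent's value while lowering nobody's.

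The next statement gives the classification in \cite[Theorem~2]{SV26}. Part (a) follows from Theorem~\ref{thm:main}. The remaining parts are condensed from the arguments of Shah and Verma, with a shorter treatment of empty bundles in (b).

\begin{proposition}
For Boolean valuations, the following hold.
\begin{enumerate}
\item[(a)] If $Z=\varnothing$, an $\EFm$ allocation exists.
\item[(b)] If $Z\ne\varnothing$, an allocation that is both $\EFp$ and PO exists.
\item[(c)] If $|Z|=1$, an allocation that is both envy-free and PO exists.
\item[(d)] Some instance with $Z=\varnothing$ has no $\EFp$ allocation, and some instance with $Z=\varnothing$ has no allocation that is both $\EFm$ and PO. For each value $|Z|\ge2$, some instance has no $\EFm$ allocation.
\end{enumerate}
\end{proposition}

\begin{proof}
Call an agent \emph{happy} if she values her own bundle at one.

(a) In the output of Algorithm~\ref{alg:main}, an envious agent has a nonempty bundle, and removing any one of its items makes her happy.

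(b) Choose $A$ to maximize the number of happy agents and, subject to that, to minimize the number of items they hold. Then $A$ is PO. Let $i$ envy $j$. There can be no agent $k\ne i$ and bundle $B\subseteq A_k$ with $v_i(B)=1$ such that $k$ is unhappy or $B\ne A_k$. Otherwise, give $B$ to $i$ and the rest of $A_i\cup A_k$ to $k$. This makes more agents happy, or equally many with fewer items.

If $A_j=\varnothing$, then $i\notin Z$, and any $k\in Z$ with $B=\varnothing$ would be such a pair. So $A_j$ contains an item $e$. Taking $k=j$ and $B=A_j-e$ shows that $v_i(A_j-e)=0$.

(c) Giving $M$ to the agent in $Z$ is envy-free and makes all other agents happy. If this allocation is not PO, then a Pareto improvement makes everyone happy, and so is envy-free and PO.

(d) Take two agents who value only the empty bundle at one. With one item, its holder violates $\EFp$. With two items, PO forces one agent to hold both, and she violates $\EFm$. For $|Z|\ge2$, take a single item that every agent in $Z$ values at one. Some agent in $Z$ holds nothing and envies its holder, which violates $\EFm$.
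\end{proof}

\section{Discussion}

The two steps that follow a transfer do the work of the two cases in the earlier proof. A rotation makes progress much as enlarging the matching does. A pass confines all later changes to a smaller set of agents, as the recursive call does. Since the algorithm keeps a complete allocation throughout, it needs neither blocks cut in advance nor a step that joins partial solutions.

The argument relies on having only two values, which ensures that an agent who takes a bundle along an arc of $G$ envies nobody. We do not know whether a similar potential is useful for valuations with three levels.

\end{document}
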